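# Infinite-Horizon Data-driven Abstractions from Occupation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction built from sampled $\ell$-step trajectories has probably approximately correct (PAC) guarantees for $\ell$ steps. Extending them to infinite behaviours has required knowledge of the system's time scales. We assume instead a bound $K$ on the time-averaged law of the outputs relative to the sampling law. Every measure-preserving system sampled from its invariant measure has $K=1$, whatever its dimension or mixing time. Under this assumption, an $\ell$-complete abstraction with one counter, which limits the running fraction of unseen sequences, includes the infinite behaviour with high probability. The proof rests on a maximal inequality, with sharp constant $e$, for maps that need be neither invertible nor measure-preserving. Finiteness of $K$ is necessary for this inequality, and the number of trajectories we use is optimal up to a constant factor. If almost all sampled trajectories share their limit statistics, the entropy of the abstraction approaches the least possible value. Finite-state abstractions with the same guarantee are forced to have maximal entropy. For measure-preserving systems, we also determine the best bound that finite data can certify for any $\omega$-regular property and for long-run average costs.

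## 1 Introduction

Symbolic abstractions reduce questions about a dynamical system to questions about a discrete model. When the dynamics are unknown, that model has to be learned. Coppola, Peruffo and Mazo [1] sample output trajectories from random initial states, collect the $\ell$-sequences that occur, and join them by the domino rule. The scenario theory then bounds the probability that a new trajectory of the same length contains an unseen sequence.

The hard step is the passage to infinite behaviours, since a small error per window adds up over time. In [1] this step relies on a known ratio between the probability of meeting a set of sequences early and that of ever meeting it. Such a ratio is obtained there for stable affine systems and for systems with a finite bisimulation. It encodes the length of the transients. For an unknown lossless mechanism, or a chaotic map with a slow leak, this information is not available.

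**Contributions.** We assume only a known bound $K$ on the *occupation constant* (Definition 1), which compares the time-averaged law of the outputs with the sampling law.

1. We show that this constant determines, up to a sharp factor $e$, how well $\ell$-step guarantees control the fraction of errors at all times simultaneously (Theorem 1). This gives infinite-horizon PAC inclusion for an $\ell$-complete abstraction with one counter.
2. We build such an abstraction from $O(Km\epsilon^{-1}\ln\beta^{-1})$ trajectories, where $1/m$ is the tolerated fraction of errors, $\epsilon$ the risk and $1-\beta$ the confidence. This number is independent of $\ell$, the output alphabet and the dimension. If the limit statistics are almost surely constant, the abstraction is asymptotically optimal in entropy (Theorem 2).
3. We prove that the counter cannot be replaced by finite memory, and that the number of trajectories has the right order (Theorem 3).
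4. For measure-preserving systems, we show that the best certifiable probability of any $\omega$-regular property is given by a linear program (Theorem 4). We also find the best certifiable bound on a long-run cost (Proposition 2).

We do not certify that an output never occurs. Our lower bounds show that no method can do so under this assumption alone.

**Related Work.** The $\ell$-complete models originate in [5]. Their data-driven version [1] is extended to control in [2], where longer horizons again need partial knowledge of the dynamics, such as Lipschitz constants. Infinite-time PAC safety is studied in [4] for a known update map with an unknown disturbance law. A survey is given in [3].

For an invariant measure, our inequality is the maximal ergodic theorem [7], which has constant one. With equal operating and sampling laws, the occupation condition is that of Dunford and Miller [8], who deduce convergence of time averages. The first part of our proof is a standard argument in that theory. Similar ratios appear in reinforcement learning as concentrability coefficients [12]. The closest maximal inequalities are the weighted ones of Fefferman and Stein [9], Sawyer's one-sided ones [10], and ergodic versions for invertible operators [11]. Our maps may merge trajectories, and merging produces the factor $e$. We know of no earlier statement of this inequality or its constant.

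Extrapolating finite-time averages by invariance is a familiar idea; see [19] for a recent use. Our entropy count follows standard source-coding arguments [13]. The lower bounds use indistinguishability, as in [15, 16], and the density of periodic laws [14]. The linear program combines the classical description of stationary marginals by circulations with the automata of Carton and Michel [17]. Related automata are used in [18] to verify a known Markov chain.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal Y$ be a finite alphabet with at least two symbols, let $\Omega=\mathcal Y^\omega$, and let $\sigma$ be the left shift. The cylinder of sequences starting with a word $w$ is $[w]$. A *law* is a Borel probability measure on $\Omega$. Laws converge if their values on every cylinder converge. For $W\subseteq\mathcal Y^\ell$, we write $Q(W^c)$ for the $Q$-probability that the first $\ell$ symbols form a word outside $W$. Probability over the sampled data is denoted by $\Pr$, and total variation distance by $\|\cdot\|$.

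A law is *stationary* if it is $\sigma$-invariant. It is *periodic* if it is uniform on the shifts of some sequence $v^\omega$. For a stationary law $\mu$, let $h_k(\mu)$ be the conditional entropy of the $k$-th symbol given the preceding $k-1$. These numbers decrease to the entropy $h(\mu)$.

We measure the size of a set $B\subseteq\Omega$ by
$$\operatorname{ent}(B)=\limsup_{T\to\infty}\tfrac1T\ln|B_T|,$$
where $B_T$ is the set of its prefixes of length $T$.

### 2.2 Scenario and Ergodic Theory Background

Let $W$ be the set of words found in $N$ independent $\ell$-step samples from a law $Q$. As shown in [1], the scenario theory [6] provides a data-dependent number $\bar\epsilon$ with
$$\Pr\big[\,Q(W^c)\le\bar\epsilon\,\big]\ge1-\beta. \tag{1}$$

Besides the theorems of Birkhoff and Poincaré, we use three classical facts.

- **(F1)** If $\mu$ is stationary, $g\ge0$ and $\eta>0$, then $\mu[\exists T:\sum_{t<T}g\circ\sigma^t>\eta T]\le\eta^{-1}\int g\,d\mu$ [7].
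- **(F2)** Every stationary law is a limit of periodic laws [14].
- **(F3)** If $\mu$ is ergodic and $\mu(B)>0$, then $\operatorname{ent}(B)\ge h(\mu)$. This follows from the Shannon–McMillan–Breiman theorem [13].

> **Problem Statement.** From finitely many finite output trajectories, and without a bound on transients or mixing times, construct a set of infinite behaviours that has probability at least $1-\epsilon$ with confidence $1-\beta$, and is as small as possible.

## 3 Sampling and Abstractions

### 3.1 Modeling Framework

Consider the system
$$x_{t+1}=f(x_t),\qquad y_t=h(x_t)\in\mathcal Y,$$
where $f$ and $h$ are measurable and unknown. A random initial state induces a law of the behaviour $y=y_0y_1\cdots$. We write $P$ for the law in operation and $Q$ for the law from which we sample. The basic case is $Q=P$.

**Definition 1 (Occupation constant).** The occupation constant $K(P,Q)$ is the least $K$ such that
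$$\frac1T\sum_{t<T}P(\sigma^{-t}S)\le K\,Q(S)\qquad\text{for all }T\ge1 \tag{2}$$
and all cylinders $S$. It is infinite if no such $K$ exists. □

Every open set is a countable disjoint union of cylinders. By outer regularity, (2) therefore extends to all Borel sets.

**Assumption 1.** A finite number $K\ge K(P,Q)$ is known.

**Example 1.** The assumption holds in the following cases.

- *Measure-preserving systems.* If $f$ preserves the sampling distribution and $P\le KQ$, then $P\circ\sigma^{-t}\le KQ$ for all $t$. This covers sampled Hamiltonian and incompressible flows on invariant sets of finite volume, and systems observed in steady state.
- *Piecewise expanding maps.* Here $K$ can follow from bounds on slopes and branch lengths (Section 6.2).
- *Markov processes.* It suffices that the initial distribution and all transition probabilities are at most $K$ times the distribution of sampled initial states. Our results concern only $P$ and $Q$, so they apply to these stochastic systems.
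- *Bounded transients*, as in [1]. Suppose preperiod plus period never exceeds $\bar k$, and let $Q=\bar k^{-1}\sum_{t<\bar k}P\circ\sigma^{-t}$. Then $K=\bar k$ works. □

### 3.2 Abstractions with a Counter

Given $W\subseteq\mathcal Y^\ell$, we count the windows of a behaviour that fall outside $W$:
$$V_T(y)=\#\{t<T:\ y_t\cdots y_{t+\ell-1}\notin W\}.$$

**Definition 2 (Counter abstraction).** Let $m\ge2$ be an integer. The transition system $\mathcal S(W,m)$ has states $(w,c)\in\mathcal Y^\ell\times\{0,1,\dots\}$ and initial states $(w,1)$ with $w\in W$. The output of $(w,c)$ is the first symbol of $w$. If the last $\ell-1$ symbols of $w$ are the first $\ell-1$ symbols of $w'$, there is a transition from $(w,c)$ to

- $(w',c+1)$, if $w'\in W$;
- $(w',c+1-m)$, if $w'\notin W$ and $c+1\ge m$. □

After $T$ windows the counter equals $T-mV_T$. The set of infinite behaviours is thus
$$\mathcal B(W,m)=\{y:\ V_T(y)\le T/m\ \text{ for all }T\ge1\}.$$
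Forbidding the second kind of transition gives the abstraction of [1] before domino completion. Since $\mathcal S(W,m)$ is a one-counter system, model checking it against linear temporal logic remains decidable [22].

## 4 Infinite Behaviours

### 4.1 From $\ell$ Steps to All Times

Let $M(P,Q)$ be the least $M$ such that
$$P\big[\exists T:\ V_T>\eta T\big]\le\frac{M\,Q(W^c)}{\eta} \tag{3}$$
for all $\ell$, all $W\subseteq\mathcal Y^\ell$ and all $\eta>0$. It is infinite if no such $M$ exists. This is the factor lost in passing from an $\ell$-step guarantee to a guarantee for all times.

**Theorem 1.** *For all laws $P$ and $Q$,*
$$K(P,Q)\le M(P,Q)\le e\,K(P,Q).$$
*Neither constant can be improved, even when $P=Q$.*

For a single $T$, a bound of the form (3) follows from (2) and Markov's inequality. These bounds cannot be summed over $T$, even over powers of two. We use the following result instead.

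**Proposition 1.** *Let $f$ be a measurable self-map of a measurable space $X$. Let $P,Q$ be probability measures with $\sum_{t<T}P(f^{-t}S)\le KT\,Q(S)$ for all $T$ and all measurable $S$. For measurable $g:X\to[0,1]$, put $S_T=\sum_{t<T}g\circ f^t$. Then, for all $\eta>0$,*
$$P[\exists T:\ S_T>\eta T]\le\frac{eK}{\eta}\int g\,dQ .$$

*Proof.* Let $X_\infty=\{\limsup_T S_T/T\ge\eta\}$ and $X_0=X\setminus X_\infty$. Both sets are invariant, that is, equal to their preimages under $f$.

We first treat $X_\infty$. The measures $T^{-1}\sum_{t<T}P\circ f^{-t}$ have $Q$-densities bounded by $K$. A subsequence of these densities converges weakly in $L^2(Q)$, so the measures converge on every measurable set to a probability measure $\bar P\le KQ$. Replacing $S$ by $f^{-1}S$ changes the $T$-th average by at most $1/T$, so $\bar P$ is $f$-invariant. It agrees with $P$ on invariant sets. Birkhoff's theorem gives
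$$\eta P(X_\infty)=\eta\bar P(X_\infty)\le\int_{X_\infty}g\,d\bar P\le K\int_{X_\infty}g\,dQ. \tag{4}$$

On $X_0$ we have $S_T-\eta T\to-\infty$. Let $D(x)$ be the least $T\ge0$ that maximises $S_T(x)-\eta T$, and let $G(x)=S_{D(x)}(x)$. Within $X_0$, the event to be bounded is $\{D\ge1\}$, and $G>\eta D$ on this event.

The time of the maximum is shared along an orbit. For $0\le t\le D(x)$,
$$D(f^tx)=D(x)-t,\qquad G(f^tx)=G(x)-S_t(x). \tag{5}$$
For $s>0$, define
$$E_s=\{x\in X_0:\ D(x)\ge1,\ \ G(x)-g(x)<s\le G(x)\}.$$
By Tonelli's theorem,
$$\int_0^\infty Q(E_s)\,ds\le\int_{X_0}g\,dQ. \tag{6}$$

By (5), the intervals $\big(G(f^tx)-g(f^tx),\,G(f^tx)\big]$ with $t<D(x)$ partition $(0,G(x)]$. Hence, whenever $0<s\le\eta D(x)$, the orbit of $x$ visits $E_s$ before time $D(x)$. If also $\eta D(x)\le es$, this visit occurs before time $\lfloor es/\eta\rfloor$. Therefore
$$P\big[x\in X_0:\ s\le\eta D(x)\le es\big]\le\sum_{t<\lfloor es/\eta\rfloor}P(f^{-t}E_s)\le\frac{eKs}{\eta}\,Q(E_s).$$

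Integrate against $ds/s$. On the left, each $x$ with $D(x)\ge1$ receives weight $\int_{\eta D(x)/e}^{\eta D(x)}ds/s=1$. With (6), this yields
$$P[x\in X_0:\ D(x)\ge1]\le\frac{eK}{\eta}\int_{X_0}g\,dQ.$$
Together with (4), this proves the claim. □

*Proof of Theorem 1.* For the upper bound, apply Proposition 1 to the shift, with $g$ the indicator that the first window lies outside $W$. The lower bound and sharpness are proved in Appendix A.1. □

Taking $\eta=1/m$ gives the PAC guarantee.

**Corollary 1.** *Let Assumption 1 hold, and let $W$ and $\bar\epsilon$ be obtained from data in any way that satisfies (1). Then*
$$\Pr\big[\,P(\mathcal B(W,m))\ge1-eKm\bar\epsilon\ \text{ for all }m\ge2\,\big]\ge1-\beta .$$
*If $Q$ is stationary and $P\le KQ$, the factor $e$ can be dropped, by (F1).*

**Remark 1.** Proposition 1 also applies to certificates learned from one-step transitions, provided the occupation bound holds on the state space. Suppose the quantity $U(f(x))-U(x)+r(x)$ is at most $1$ everywhere, and is nonpositive outside a set of sampling probability $\bar\epsilon$. Then, with probability at least $1-eK\bar\epsilon/\eta$,
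$$\sum_{t<T}r(x_t)\le U(x_0)-U(x_T)+\eta T\qquad\text{for all }T.$$

### 4.2 Tight Abstractions from Few Trajectories

The set of observed words can grow exponentially with $\ell$, and so can the number of samples needed to make (1) useful. We avoid this by grouping words according to their statistics.

For a word $w$ of length at least $k$, let $\pi_k(w)$ be the empirical distribution of its windows of length $k$. Fix $k\le\ell$, sample independent $\ell$-step trajectories $w^0,\dots,w^N$ from $Q$, and set
$$r=\max_{1\le i\le N}\|\pi_k(w^i)-\pi_k(w^0)\|,\qquad W=\{w\in\mathcal Y^\ell:\ \|\pi_k(w)-\pi_k(w^0)\|\le r\}. \tag{7}$$
Given $w^0$, this is a scenario program with the single variable $r$.

**Theorem 2.** *Let Assumption 1 hold, let $\epsilon,\beta\in(0,1)$, and let*
$$N\ge\frac{eKm}{\epsilon}\ln\frac1\beta .$$
*With $W$ as in (7), the set $\mathcal B=\mathcal B(W,m)$ has the following properties.*

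1. *$\Pr[P(\mathcal B)\ge1-\epsilon]\ge1-\beta$.*
2. *Every $y\in\mathcal B$ satisfies, for all $T\ge k$,*
$$\|\pi_k(y_0\cdots y_{T-1})-\pi_k(w^0)\|\le r+\frac1m+\frac\ell T .$$
3. *Suppose there is a law $\mu$ such that, $Q$-almost surely, each word $w$ occurs with limit frequency $\mu([w])$. Fix $k,m,N$ and let $\ell\to\infty$ along the same sampled trajectories. Then, almost surely, $r\to0$ and*
$$\limsup_{\ell\to\infty}\operatorname{ent}(\mathcal B)\le h_k(\mu)+\frac{\ln|\mathcal Y|}{m}.$$
*Moreover, every Borel set $B$ with $P(B)>0$ has $\operatorname{ent}(B)\ge h(\mu)$.*

*Proof.* See Appendix A.2. □

For large $k$, $m$ and $\ell$, part 3 shows that the entropy is nearly as small as it could be with an exact model. Part 1 holds for every $\ell$ and needs no ergodicity. Trajectories that are too short produce a large radius $r$, which the user can see, and the guarantee remains valid.

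### 4.3 Necessity of the Counter and of the Samples

A *sampling procedure* is a possibly randomised rule that adaptively reads symbols of independent $Q$-trajectories, stops almost surely, and returns an answer. It is *valid* on a class of systems if, for each of them, its answer is wrong with probability at most $\beta$. An abstraction is wrong if its infinite behaviours have $P$-probability below $1-\epsilon$.

**Lemma 1.** *If $Q_n\to Q$ and $E$ is a measurable set of answers, then $\Pr_Q[E]\le\liminf_n\Pr_{Q_n}[E]$. If the procedure reads only the first $\ell$ symbols of each trajectory, convergence on cylinders of length $\ell$ suffices.*

*Proof.* Consider the probability of answering in $E$ after reading only among the first $j$ symbols of the first $j$ trajectories. It is a polynomial in finitely many cylinder probabilities. As $j$ grows it increases to $\Pr_Q[E]$, which is therefore lower semicontinuous. □

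**Theorem 3.**

1. *Let a procedure return finite transition systems, and be valid, for some $\epsilon<1$, for all stationary laws $P=Q$. For every such law, with probability at least $1-\beta$, the returned behaviours have entropy $\ln|\mathcal Y|$ and include, for every nonempty word $w$, a sequence of the form $uw^\omega$.*
2. *Let $\epsilon\le1/4$ and $m\ge2$. Let a procedure use at most $N$ trajectories, return a set of behaviours, and be valid whenever $K(P,Q)\le K$. Suppose that, on the system with constant output $a$, it returns with probability at least $1/2$ a set in which the symbol $b\ne a$ always has upper frequency at most $1/m$. Then*
$$N\ge\frac{Km}{8\epsilon}\ln\frac1{2\beta}.$$

*Proof.* (1) By (F2), choose words $v_n$ whose periodic laws tend to $P$. Let $z_n$ contain every word of length $n$. If $j_n$ grows fast enough, the periodic laws $P_n$ of $v_n^{j_n}z_n$ also tend to $P$.

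Let $E_j$ be the set of answers whose behaviours all avoid some fixed word of length $j$. For $n\ge j$, these behaviours have $P_n$-probability zero, so the answer is wrong. Lemma 1 gives $\Pr_P[E_j]\le\beta$. The sets $E_j$ increase with $j$. Hence, with probability at least $1-\beta$, every word occurs in some returned behaviour.

Suppose this happens and the returned system has $s$ states. Every reachable state is reachable in fewer than $s$ steps. Thus there are at least $|\mathcal Y|^T/s$ prefixes of length $T+s$, which gives the entropy. A run reading $w^{s+1}$ is in the same state at the start of two copies of $w$. Repeating that cycle gives $uw^\omega$.

(2) Let $\nu_n$ be the periodic law of $b^{2n}a^{(m-2)n}$, and define
$$P_n=(1-2\epsilon)\,\delta_{a^\omega}+2\epsilon\,\nu_n,\qquad Q_n=\Big(1-\frac{2\epsilon}K\Big)\delta_{a^\omega}+\frac{2\epsilon}K\,\nu_n .$$
These laws are stationary and $P_n\le KQ_n$. Under $\nu_n$, the symbol $b$ has frequency $2/m$, so every answer of the stated kind is wrong for $P_n$.

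The laws $Q_n$ tend to $(1-p)\delta_{a^\omega}+p\,\delta_{b^\omega}$, where $p=4\epsilon/(Km)\le1/2$. Lemma 1 gives $\frac12(1-p)^N\le\beta$. The claim follows from $-\ln(1-p)\le2p$. □

The construction (7) meets the hypothesis of part 2. Its number of trajectories is therefore optimal up to a constant factor for $\epsilon,\beta\le1/4$. The systems behind part 1 are simple: each periodic law is the output law of a circle rotation, with outputs constant on arcs.

## 5 Optimal Guarantees for Measure-preserving Systems

In this section $P=Q$ is stationary, and nothing else is known. We ask for the best guarantee that any procedure can give for a particular specification.

### 5.1 Temporal Logic Specifications

Let $\Phi\subseteq\Omega$ be $\omega$-regular. Call an infinite path of a Büchi automaton *final* if it visits accepting states infinitely often, wherever it starts. By the theorem of Carton and Michel [17], one can construct an automaton in which every $y\in\Omega$ labels exactly one final path, and $y\in\Phi$ if and only if that path starts in an initial state.

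We combine this automaton with the domino rule. For each $w\in\mathcal Y^\ell$ and each transition $s\to s'$ labelled $w_0$, draw an edge
$$(w,s,s'):\quad(w_0\cdots w_{\ell-2},\,s)\longrightarrow(w_1\cdots w_{\ell-1},\,s').$$
Keep only the edges that lie on a closed walk through an accepting state.

Let $\mathcal Z$ be the polytope of probability vectors on these edges with equal inflow and outflow at each vertex. For $z\in\mathcal Z$, let $\operatorname{word}(z)$ be the induced distribution of $w$. Let $\operatorname{sat}(z)$ be the mass of the edges whose state $s$ is initial. For a distribution $q$ on $\mathcal Y^\ell$, consider the linear program
$$L_\ell(q)=\min\{\operatorname{sat}(z):\ z\in\mathcal Z,\ \operatorname{word}(z)=q\}. \tag{8}$$

**Theorem 4.** *Let $P=Q$ be stationary, and let $q_\ell$ be the distribution of its first $\ell$ symbols.*

1. *The program (8) is feasible at $q_\ell$, and $L_\ell(q_\ell)\le P(\Phi)$.*
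2. *Let $\hat q$ be the empirical distribution of $N$ samples of length $\ell$. Let $\hat L$ be the value of (8) with its last constraint replaced by*
$$\|\operatorname{word}(z)-\hat q\|\le r_N:=\sqrt{\frac{|\mathcal Y|^\ell\ln2+\ln(1/\beta)}{2N}},$$
*or $0$ if this is infeasible. With confidence $1-\beta$,*
$$L_\ell(q_\ell)-Cr_N\le\hat L\le L_\ell(q_\ell),$$
*where $C$ depends only on $\ell$ and the automaton.*
3. *Let a procedure return a lower bound on $P(\Phi)$ and be valid for all stationary laws. Its answer exceeds $\sup_\ell L_\ell(q_\ell)$ with probability at most $\beta$. If it reads only the first $\ell$ symbols of each trajectory, the same holds with $L_\ell(q_\ell)$.*
4. *We have $\sup_\ell L_\ell(q_\ell)=P(\Phi)$ if $\Phi$ is open, or says that a given word occurs infinitely often. If $\Phi$ says that a given word never occurs, the supremum is zero.*

*Proof.* See Appendix A.3. □

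Open properties include unbounded reachability and reach-avoid. For $\ell=2$, the theorem addresses a difficulty raised in [1, Section 3.3]: chaining one-step transition probabilities as a Markov chain can give wrong answers. For measure-preserving systems, (8) extracts the strongest correct conclusion from the same data.

### 5.2 Long-run Costs

Let $g:\mathcal Y\to[0,1]$ be a cost. Write $g_\ell$ for its average over the first $\ell$ outputs and $g_\infty$ for the almost sure limit. For $\epsilon\in(0,1)$, the conditional value at risk [21] of a bounded variable $Z$ is
$$R_\epsilon(Z)=\min_b\big\{b+\epsilon^{-1}\mathbb E(Z-b)_+\big\}=\max\big\{\mathbb E[\rho Z]:\ 0\le\rho\le\epsilon^{-1},\ \mathbb E\rho=1\big\}.$$
The number $R_\epsilon(g_\ell)$ is a Lipschitz function of $q_\ell$, so it can be estimated from samples.

**Proposition 2.** *Let $P=Q$ be stationary. Then $P[g_\infty>R_\epsilon(g_\ell)]\le\epsilon$ for every $\ell$, and $R_\epsilon(g_\ell)\to R_\epsilon(g_\infty)$. Conversely, let a procedure return a number $b$ with the claim $P[g_\infty>b]\le\epsilon$, and be valid for all stationary laws. Then $\Pr[b<R_\epsilon(g_\infty)]\le\beta$.*

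*Proof.* The variable $g_\infty$ is the conditional expectation of $g_\ell$ given the invariant sets. Jensen's inequality gives $R_\epsilon(g_\infty)\le R_\epsilon(g_\ell)$. The maximum formula gives $P[Z>R_\epsilon(Z)]\le\epsilon$ for every $Z$, which proves the first claim. The second holds because $g_\ell\to g_\infty$ in $L^1$.

For the converse, take $\epsilon'\in(\epsilon,1)$ and a maximiser $\rho$ for $R_{\epsilon'}(g_\infty)$ that is a function of $g_\infty$. Then $P=\epsilon'P'+(1-\epsilon')P''$, where $P'=\rho P$ and $P''$ are stationary. Replace $P'$ by periodic laws that tend to it. Under each of these, $g_\infty$ is constant, and the constants tend to $R_{\epsilon'}(g_\infty)$.

For $\delta>0$, every answer $b\le R_{\epsilon'}(g_\infty)-\delta$ is thus eventually wrong for the resulting mixtures. By Lemma 1, such answers have total probability at most $\beta$ under $P$. Let $\delta\downarrow0$ and $\epsilon'\downarrow\epsilon$. □

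An exact model would certify the $(1-\epsilon)$-quantile of the long-run cost. Finite data can certify bounds down to the mean of its worst $\epsilon$-fraction, and no lower. The two values agree for ergodic systems.

## 6 Examples

The figures below are computed from the bounds; no simulation is involved.

### 6.1 Rotation by an Unknown Angle

Consider a circle rotation with a uniform initial state, and outputs $a$ and $b$ on two half-circles. Suppose that $10^6$ samples of length two show only $aa$ and $bb$, as is likely for a tiny angle. The $\ell$-complete abstraction then has only the behaviours $a^\omega$ and $b^\omega$. For any nonzero angle, it includes the true behaviour with probability zero.

A union bound over the 16 possible sets $W$ gives (1) with $\beta=10^{-6}$ and $\bar\epsilon=1.7\cdot10^{-5}$. Here $K=1$. With $m=100$, Corollary 1 certifies that, with probability at least $0.998$, switches never make up more than $1\%$ of the elapsed steps. For the property "$b$ occurs infinitely often", Theorem 4 certifies a probability close to $1/2$. This is its true value when the angle is zero.

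### 6.2 Expanding Map with a Slow Leak

Let $f:[0,1]\to[0,1]$ be an unknown piecewise affine map, with slopes of modulus at least $4$ on intervals of length at least $1/10$. Let the initial state be uniform and the output map arbitrary.

The Lasota–Yorke estimate [20] for the density $p_t$ of $x_t$ reads
$$\operatorname{Var}p_{t+1}\le\frac24\operatorname{Var}p_t+\frac{2}{4\cdot(1/10)},$$
where $\operatorname{Var}$ is the variation of a function. Hence $\operatorname{Var}p_t\le10$ and $p_t\le11$, so $K=11$ is valid. For $m=100$, $\epsilon=0.05$ and $\beta=10^{-6}$, Theorem 2 needs $8.3\cdot10^5$ trajectories, whatever the value of $\ell$.

This class contains maps whose left half leaks into an invariant right half through an arbitrarily small hole. Their transients are arbitrarily long. No invariant probability measure dominates the uniform one, so (F1) does not apply, whereas Proposition 1 does.

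## 7 Conclusions and Future Work

A known occupation bound turns $\ell$-step PAC guarantees into guarantees for infinite behaviours, provided the abstraction carries one counter. The loss is determined up to the sharp factor $e$, and finite memory cannot replace the counter. For measure-preserving systems, we have also identified the best certifiable bounds for $\omega$-regular properties and long-run costs.

The constant $K$ must be known, and it can be infinite for dissipative systems. The entropy statement in Theorem 2 has no rate in $\ell$. We leave open an analogue of (8) for non-stationary laws, and the extension to feedback, where the controller changes $K$.

## A Proofs

### A.1 Proof of Theorem 1

*Lower bound.* Suppose $M=M(P,Q)$ is finite. Let $N_T(S)$ count the times $t<T$ with $\sigma^ty\in S$. By (3),
$$P[\exists T:\ N_T(S)>\eta T]\le MQ(S)/\eta \tag{9}$$
for every finite union $S$ of cylinders. The inequality passes to open sets by increasing unions, and to Borel sets by outer regularity of $Q$.

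Let $\tau$ be the time of the first visit to $S$. If $\tau<n$, then $N_n(S)\ge1$. Letting $\eta\uparrow1/n$ in (9) gives
$$P[\tau<n]\le MnQ(S).$$

Fix $T$. We prove $\sum_{t<T}P(\sigma^{-t}S)\le MTQ(S)$ for two kinds of sets.

First, suppose $S\cap\sigma^{-t}S=\emptyset$ for $0<t<T$. There is then at most one visit before time $T$. The sum equals $P[\tau<T]$, and the bound follows.

Second, suppose $S$ is a single periodic sequence with least period $d$. Visits occur exactly at the times $\tau+jd$, $j\ge0$. If $\tau<\infty$, their frequency is $1/d$, so (9) also gives $P[\tau<\infty]\le MdQ(S)$. Hence
$$\sum_{t<T}P(\sigma^{-t}S)=\sum_{j\ge0}P[\tau<T-jd]\le MQ(S)\sum_{j\ge0}\min\{d,(T-jd)_+\}=MTQ(S).$$

Only finitely many sequences have a period below $T$. Every other sequence lies in a cylinder of the first kind. Each Borel set is therefore a countable disjoint union of sets of the two kinds, and (2) holds with constant $M$.

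*Sharpness.* If $P=Q$ is stationary, then $K(P,Q)=M(P,Q)=1$, by (F1) and the lower bound.

For the upper constant, fix integers $n,L\ge2$. Take a chain $n\to n-1\to\dots\to1\to0$, with $0$ fixed, and let $S=\{1,\dots,n\}$. For each $j\in S$, add a separate path of $(L-1)j$ states that starts at a state $b_j$ and feeds into $j$. The output is the state itself.

The orbit of $b_j$ spends $j$ of its first $Lj$ steps in $S$. It therefore belongs to the event in (9) for every $\eta<1/L$.

Let the measure $p$ give weight $1/j$ to $b_j$ and zero to all other states. Its total mass is $H_n=\sum_{j\le n}1/j$. For any measure $\nu$ on the states, define
$$\nu^*(x)=\sup_T\frac1T\sum_{t<T}\nu(f^{-t}\{x\}).$$
A state $i\in S$ is visited from $b_j$ only if $j\ge i$. The visit is unique and occurs no earlier than time $(L-1)j$. Put $u=T/(L-1)$. Using $\ln x/x\le1/e$, we obtain
$$p^*(i)\le\sup_{u\ge i}\frac{1/i+\ln(u/i)}{(L-1)u}\le\frac{e^{1/i}}{e(L-1)\,i}.$$
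Since $e^{1/i}\le1+2/i$, summing over $i$ gives
$$p^*(S)\le\frac{H_n+4}{e(L-1)}.$$

Let $p^{(0)}=p$ and $p^{(i+1)}=(p^{(i)})^*$. Each step multiplies the total mass by at most the number of states. For $R$ larger than that number, $p'=\sum_{i\ge0}R^{-i}p^{(i)}$ is finite. Subadditivity gives $(p')^*\le Rp'$.

Take $P=Q$ to be the law induced by $p'$ after normalisation. Then $K(P,Q)\le R$. Since $p(S)=0$, we also have $Rp'(S)\to p^*(S)$ as $R\to\infty$. Letting $\eta\uparrow1/L$ in (9) gives
$$\frac{M(P,Q)}{K(P,Q)}\ge\frac{H_n}{LR\,p'(S)}\ \xrightarrow[R\to\infty]{}\ \frac{H_n}{L\,p^*(S)}\ge e\cdot\frac{L-1}{L}\cdot\frac{H_n}{H_n+4}.$$
The last expression tends to $e$ as $n,L\to\infty$. □

### A.2 Proof of Theorem 2

*Proof of (1).* Put $\bar\epsilon=\epsilon/(eKm)$ and condition on $w^0$. For a new sample $w$, the distance $Z=\|\pi_k(w)-\pi_k(w^0)\|$ takes finitely many values. Let $r^*$ be the least of them with $Q[Z>r^*]\le\bar\epsilon$. Then $Q[Z\ge r^*]>\bar\epsilon$.

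We can have $Q(W^c)>\bar\epsilon$ only if all $N$ sampled distances are below $r^*$. This has probability at most $(1-\bar\epsilon)^N\le\beta$. Corollary 1 now applies.

*Proof of (2).* Let $\bar\pi$ be the average of $\pi_k$ over the first $T$ windows of length $\ell$. At most a fraction $1/m$ of these windows lie outside $W$, so
$$\|\bar\pi-\pi_k(w^0)\|\le r+1/m.$$
Both $\bar\pi$ and $\pi_k(y_0\cdots y_{T-1})$ are weighted averages over the starting positions of windows of length $k$. Each gives weight at least $1/T$ to every position from $\ell-k$ to $T-k$. Their distance is therefore at most $\ell/T$.

*Proof of (3).* We first bound the entropy in terms of $|W|$. Consider a prefix of length $(n+1)\ell$ of some $y\in\mathcal B$. At most $n\ell/m$ of its first $n\ell$ windows lie outside $W$. Hence, for some $j<\ell$, at most $n/m$ of the disjoint windows starting at $j,j+\ell,\dots,j+(n-1)\ell$ lie outside $W$.

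The prefix is determined by $j$, the positions of these exceptional windows, the contents of the $n$ windows, and $\ell$ further symbols. There are at most
$$\ell\cdot2^n\cdot|W|^n\,|\mathcal Y|^{n\ell/m}\cdot|\mathcal Y|^\ell$$
choices. It follows that
$$\operatorname{ent}(\mathcal B)\le\frac{\ln(2|W|)}{\ell}+\frac{\ln|\mathcal Y|}{m}. \tag{10}$$

Let $\mu_k$ be the distribution of the first $k$ symbols under $\mu$. Almost surely $\pi_k(w^i)\to\mu_k$ for each $i\le N$. Thus $r\to0$, and $\pi_k(w)\to\mu_k$ uniformly over $w\in W$.

Given $\delta>0$, choose strictly positive conditional probabilities $\kappa(a\mid u)$, for $u\in\mathcal Y^{k-1}$, such that
$$-\sum_{u,a}\mu_k(ua)\ln\kappa(a\mid u)\le h_k(\mu)+\delta.$$
Weight each word of length $\ell$ by the product of $\kappa$ over its windows of length $k$. These weights sum to $|\mathcal Y|^{k-1}$. For large $\ell$, every word in $W$ has weight at least $e^{-\ell(h_k(\mu)+2\delta)}$. Therefore
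$$|W|\le|\mathcal Y|^{k-1}e^{\ell(h_k(\mu)+2\delta)}.$$
Inserting this in (10) and letting $\delta\downarrow0$ proves the upper bound.

For the lower bound, take the stationary law $\bar P\le KQ$ constructed in Proposition 1. Under $\bar P$, the limit frequencies are almost surely given by $\mu$. Hence $\bar P=\mu$, and $\mu$ is ergodic.

Let $P(B)>0$. We may assume that $B$ is closed, since taking the closure adds no prefixes. The set $B'=\bigcup_{i,j\ge0}\sigma^{-i}\sigma^jB$ is Borel and invariant, so $\mu(B')=P(B')>0$. Consequently $\mu(\sigma^jB)>0$ for some $j$. By (F3),
$$\operatorname{ent}(B)\ge\operatorname{ent}(\sigma^jB)\ge h(\mu).\qquad\square$$

### A.3 Proof of Theorem 4

*Proof of (1).* Let $s(y)$ be the first state of the final path labelled $y$. The level sets of $s$ are $\omega$-regular, hence Borel. By uniqueness, the final path is $s(y),s(\sigma y),\dots$. The edges
$$\xi_t=\big(y_t\cdots y_{t+\ell-1},\ s(\sigma^ty),\ s(\sigma^{t+1}y)\big)$$
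thus form a stationary random walk in the graph before deletion.

Almost surely $\xi_0$ recurs infinitely often, by Poincaré's theorem. The walk also visits accepting states infinitely often. Hence $\xi_0$ is almost surely a kept edge. Its distribution $z$ is balanced at each vertex by stationarity, so $z\in\mathcal Z$. Finally, $\operatorname{word}(z)=q_\ell$ and $\operatorname{sat}(z)=P(\Phi)$.

*Proof of (2).* Hoeffding's inequality and a union bound over the subsets of $\mathcal Y^\ell$ give $\|\hat q-q_\ell\|\le r_N$ with confidence $1-\beta$. On this event, a minimiser of (8) at $q_\ell$ is feasible for the sampled program. Hence $\hat L\le L_\ell(q_\ell)$.

A minimiser $z$ of the sampled program satisfies $\|\operatorname{word}(z)-q_\ell\|\le2r_N$ and $\hat L\ge L_\ell(\operatorname{word}(z))$. The function $L_\ell$ is a maximum of finitely many affine functions on the polytope $\operatorname{word}(\mathcal Z)$, by linear programming duality. It is therefore Lipschitz, which gives the other inequality.

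*Proof of (3).* We claim that, for every $z\in\mathcal Z$, there are stationary laws $P_n$ whose distributions on $\mathcal Y^\ell$ tend to $\operatorname{word}(z)$, with $P_n(\Phi)\to\operatorname{sat}(z)$.

Every $z\in\mathcal Z$ is a convex combination of uniform distributions on cycles. By taking mixtures, it suffices to treat one cycle $\gamma$. Its edges were kept, so there is a closed walk $\gamma'$ from its first vertex through an accepting state.

Repeat the walk $\gamma^n\gamma'$ forever, and let $y$ list the first symbols of its edges. The domino rule makes the word on the $t$-th edge equal to the $t$-th window of $y$. The automaton states along the walk form a final path labelled $y$, so they are the states $s(\sigma^ty)$.

Let $z_n$ be the edge frequencies of $\gamma^n\gamma'$. The periodic law of $y$ then has distribution $\operatorname{word}(z_n)$ on $\mathcal Y^\ell$, and gives $\Phi$ probability $\operatorname{sat}(z_n)$. Since $z_n$ tends to the uniform distribution on $\gamma$, the claim follows.

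Apply the claim to a minimiser of (8) at $q_\ell$. For $\delta>0$, all answers above $L_\ell(q_\ell)+\delta$ are wrong for $P_n$ once $n$ is large. Lemma 1, followed by $\delta\downarrow0$, proves the statement for procedures that read $\ell$ symbols.

For general procedures, the claim provides stationary laws $P^{(\ell)}$ whose distributions on $\mathcal Y^\ell$ are within $1/\ell$ of $q_\ell$, and which satisfy
$$P^{(\ell)}(\Phi)\le L_\ell(q_\ell)+1/\ell.$$
Then $P^{(\ell)}\to P$, and the same argument applies.

*Proof of (4).* If $\Phi$ is open, then
$$P(\Phi)\le\liminf_\ell P^{(\ell)}(\Phi)\le\sup_\ell L_\ell(q_\ell),$$
and part (1) gives equality.

Under every stationary law, a word that occurs once almost surely occurs infinitely often. The recurrence property therefore has the same probability as an open set under all these laws, and the same chain of inequalities holds.

Finally, suppose $\Phi$ forbids a word. The periodic laws in the proof of Theorem 3(1) tend to $P$ and eventually give $\Phi$ probability zero. Part (1) and the continuity of $L_\ell$ yield $L_\ell(q_\ell)=0$ for every $\ell$. □
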